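# Five Query Rates for Collaborative Permutation Learning in Hereditary, Clone-Closed Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $n$ users ranks the same $m$ items, and we want to recover the rankings to mean Kendall error $\epsilon$ from noiseless pairwise comparisons. Existing guarantees fix one model of how the rankings are related, usually low rank. We determine the worst-case query complexity of every nontrivial model that is closed under deleting and copying users and items. Exactly five adaptive rates occur:
$$n+m,\qquad n/\sqrt\epsilon+m,\qquad n/\epsilon+m,\qquad (n+m)/\epsilon,\qquad nm.$$
Explicit patterns of disagreement decide which rate applies. In the first four cases, uniformly random queries have rate $(n+m)/\epsilon$ or $n/\epsilon^2+m/\epsilon$. One algorithm attains the adaptive rate of every model without being told the model. The rates hold up to logarithms of $1/\epsilon$ and model-dependent constants, for small $\epsilon$, $n,m\ge C/\epsilon$ and $n+m\ge\epsilon^{-C}$, where $C$ depends on the model.

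**Keywords:** Collaborative Ranking; Active Learning; Query Complexity; VC Dimension

## 1. INTRODUCTION

One ranking of $m$ items can be learned to Kendall error $\epsilon$ with $O(m\log(1/\epsilon))$ comparisons. A survey of $n$ people can repeat this $n$ times, but then every respondent must consider nearly every item. To do better, the survey has to use the answers of some people to predict those of others.

Wang, Srebro and Evans [21] called this task *collaborative permutation learning* (CPL). They related the rankings through a score matrix of low rank or low norm. For bounded scores of fixed rank, they showed that $O((n+m)/\epsilon^2)$ random comparisons give error at most $\epsilon$ plus the hinge loss of the true matrix. They left open how much adaptive querying can save. Their work also raises a prior question: low rank is one way for rankings to be related, but which relationships make collaboration possible at all?

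We answer both questions for every *model*, meaning every class of preference profiles closed under deleting and copying users and items. A model need not have parameters, geometry or margins. Its adaptive rate is given by the first line of the following table that applies. The patterns are defined in Section 4.

| | The model contains arbitrarily large | Informal description | Rate |
|---|---|---|---|
| (a) | splits | any subset of items can come first | $nm$ |
| (b) | genre patterns | each user promotes or demotes one of many interleaved genres | $(n+m)/\epsilon$ |
| (c) | jumps or switchboards | each user moves her own item past a common item, or many pairs vary independently | $n/\epsilon+m$ |
| (d) | swaps | each user reverses her own pair | $n/\sqrt\epsilon+m$ |
| (e) | none of these | | $n+m$ |

For fixed small $\epsilon$, then, no model has a rate between $n+m$ and $nm$. The cost per user can be $1/\sqrt\epsilon$, whereas the cost per item cannot. We also determine the rate of uniform sampling in cases (b)–(e). When $n\ge m$, adaptivity saves a factor of $1$, $1/\sqrt\epsilon$ or $1/\epsilon$ in these cases, up to logarithms. The rank-$d$ model lies in case (e) for $d\le2$ and in case (b) for $d\ge3$.

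The upper bounds rest on two arguments, each showing that a learner who cannot make progress has found a pattern. If no comparison divides the candidate rankings of a user, a random sample of the candidates forms a swap or a jump. If no bounded list of comparisons helps to tell items apart, we extract a genre pattern.

Our results concern worst-case rates with noiseless answers. They require $n,m\ge C/\epsilon$ and $n+m\ge\epsilon^{-C}$, and the model-dependent constants can be very large. Section 4 states the theorems, Sections 5 and 6 develop the algorithm, Section 7 completes the proofs, and Section 8 gives examples of every case.

**Notation** We write $[k]=\{1,\dots,k\}$, $\triangle$ for symmetric difference, and $\mathrm{TV}$ for total variation distance. Samples are i.i.d. and are counted with multiplicity. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the model.

## 2. RELATED WORK

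**Collaborative ranking.** Following [21], Park et al. [18] and Negahban et al. [17] analyzed low-rank recovery from randomly sampled comparisons. These results allow noise, which ours do not, but they concern one family of models and do not determine the value of adaptivity.

**Active ranking and preference elicitation.** Ailon [1] treats a single ranking with possibly inconsistent answers. Jamieson and Nowak [13] treat a single ranking with known item features. Exact elicitation has been studied one domain at a time, for example for single-peaked [5] and single-crossing [9] profiles. Like Dey and Misra [9], we look up new users in a dictionary of earlier rankings. Alon, Moran and Moran [3] use the acyclicity of strong majorities to learn a ranking from counterexamples, and an elementary form of that idea appears in Lemma 7.

**General theories of label complexity.** The closest classification we know is that of Hanneke and Yang [11]. For a known VC class of binary classifiers, the star number decides whether noiseless active learning costs at most $O(\log(1/\epsilon))$ labels or about $1/\epsilon$. Their lower bound may place its distribution on any set of examples. In CPL, weighting two pairs of items also weights the pairs between them, and the learner may query those too. Also, no class of rankings of the given items is known in advance. Coregliano and Malliaris [7] characterize learnability of relations under product distributions, with samples that reveal entire induced substructures. They do not count adaptive comparisons.

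**Borrowed techniques.** Approximating a matrix of bounded VC dimension by a few of its rows is the idea behind the regularity lemmas of [2, 16]. Counting distant pairs of hypotheses is Dasgupta's splitting method [8]. Our decision trees use a multiclass version of the square-root potential of Kearns and Mansour [15]. Lemma 5 follows an argument of [6], and the rank-three example adapts a construction of Kane et al. [14].

## 3. BACKGROUND: SET SYSTEMS AND RANK DISTANCES

We use the following standard facts. In the first two, $\mathcal S$ is a family of subsets of a finite set, of VC dimension at most $D$, where $D\ge1$.

**(F1)** $\mathcal S$ has at most $(t+1)^D$ traces on any $t$ points [19]. Its dual has VC dimension less than $2^{D+1}$ [4]. Hence the points have at most $(t+1)^{2^{D+1}}$ different membership vectors with respect to any $t$ sets of $\mathcal S$.

**(F2)** With probability $1-\epsilon$, a sample of size $O(D\epsilon^{-1}\log(1/\epsilon))$ is an *$\epsilon$-net*: it meets every set of $\mathcal S$ of probability greater than $\epsilon$ [12]. With probability $1-\epsilon$, a sample of size $O(D\epsilon^{-2}\log(1/\epsilon))$ is an *$\epsilon$-approximation*: it estimates the probability of every set of $\mathcal S$ within $\epsilon$ [20].

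**(F3)** Suppose each member of a population owns some of $N$ objects, and we sample $t$ members. The expected fraction of members who own an object that no sampled member owns is at most $N/t$. This follows from $p(1-p)^t\le1/t$.

**(F4)** If $r,r'$ are the position functions of two rankings, the rankings disagree on at most $\sum_a|r(a)-r'(a)|$ unordered pairs [10].

**(F5)** If $t$ independent fair bits can be predicted from some data with at most $t/4$ expected errors, the data carry at least $t/6$ bits of information about them. This is Fano's inequality applied to each bit.

## 4. PATTERN BASED CPL

### 4.1 Models and query complexity

A *profile* $P$ gives each of $n$ users a strict linear order $\succ_i$ of $m$ items. The query $(i,a,b)$ returns $P(i,a,b)=\mathbf 1[a\succ_i b]$. The loss of an output profile is
$$L(\hat P)=\Pr_{i,a,b}\big[\hat P(i,a,b)\ne P(i,a,b)\big],$$
where $i,a,b$ are independent and uniform. This is the mean Kendall distance multiplied by $1-1/m$.

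A *model* $\mathcal C$ is a class of profiles closed under:

- renaming users or items;
- deleting users or items;
- duplicating a user;
- *cloning* an item $a$, that is, inserting a new item immediately below $a$ in every ranking.

Copying expresses that the model makes no assumption about how common each kind of user or item is. A model is *nontrivial* if one of its profiles contains two different rankings.

Let $Q_{\rm act}(n,m,\epsilon)$ be the least query budget with which a randomized adaptive algorithm achieves $\mathbb E L\le\epsilon$ on every $n\times m$ profile in $\mathcal C$. Define $Q_{\rm unif}$ in the same way for i.i.d. uniform queries.

**Remark.** Exact recovery is too demanding for a worst-case theory. Suppose the model contains the two-user profile $a\succ b\succ c$, $b\succ a\succ c$. By copying, it contains every profile in which all users agree except that one moves one interior item to the top. A query detects at most one of these $n(m-2)$ deviations, so exact recovery needs $\Omega(nm)$ queries.

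### 4.2 Five patterns

A *top set* is an initial segment of some user's ranking, possibly empty or full. Given a reference order, a user *dissents* on a pair of items if she orders it the other way.

- A **$k$-swap** consists of users $i_1,\dots,i_k$, item pairs $e_1,\dots,e_k$ and a reference order. User $i_j$ dissents on $e_j$, and on no pair of items taken from $\bigcup_{l\ne j}e_l$.
- A **$k$-jump** is a $k$-swap whose pairs all contain one common item.
- A **$k$-switchboard** consists of $k$ item pairs on which the users give all $2^k$ answer vectors.
- A **$k$-genre pattern** consists of users $i_1,\dots,i_k$ and $k^2$ distinct items $a_{s,j}$, with *slot* $s\in[k]$ and *genre* $j\in[k]$. User $i_j$ ranks genre $j$ entirely above or entirely below the other items of the pattern. She ranks those other items by slot: $a_{s,l}\succ_{i_j}a_{s',l'}$ whenever $s<s'$ and $l,l'\ne j$.
- A **$k$-split** is a set of $k$ items shattered by the top sets.

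Each pattern contains all smaller patterns of its kind. A model has *large* patterns of a kind if its profiles contain them for every $k$. Otherwise these patterns are *bounded*.

Large splits give large switchboards, by pairing up the items.

Large genre patterns give large jumps. In a $(2k+1)$-genre pattern, choose $k$ users who all promote their genres, or all demote them. Choose a *pivot* item from a further genre, in the first slot if they promote and in the last slot if they demote. Take one item of each chosen genre, from distinct other slots, and pair it with the pivot. With the slot order as reference, this is a $k$-jump.

### 4.3 The classification

For a constant $C$, call $(n,m,\epsilon)$ *admissible* if
$$\epsilon\le 1/C,\qquad \min(n,m)\ge C/\epsilon,\qquad n+m\ge\epsilon^{-C}.$$
Write $Q\asymp R$ if there is a constant $C$, depending only on the model, such that all admissible triples satisfy
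$$\frac{R}{C\log(1/\epsilon)}\le Q\le CR\log^2(1/\epsilon).$$

**THEOREM 1.** *For every nontrivial model, the first applicable line below holds.*

*(a) With large splits, $Q_{\rm act}\asymp nm$.*

*(b) With large genre patterns, $Q_{\rm act}\asymp(n+m)/\epsilon$.*

*(c) With large jumps or large switchboards, $Q_{\rm act}\asymp n/\epsilon+m$.*

*(d) With large swaps, $Q_{\rm act}\asymp n/\sqrt\epsilon+m$.*

*(e) Otherwise, $Q_{\rm act}\asymp n+m$.*

*For each fixed model, the upper bound is attained in time polynomial in $n$, $m$ and $1/\epsilon$.*

**THEOREM 2.** *Consider a nontrivial model with bounded splits. If it has large switchboards, then $Q_{\rm unif}\asymp n/\epsilon^2+m/\epsilon$. Otherwise $Q_{\rm unif}\asymp(n+m)/\epsilon$.*

**THEOREM 3.** *There is one adaptive algorithm, given only $n,m,\epsilon$, with expected loss at most $\epsilon$ on every profile. For every nontrivial model there is a $C$ such that, for admissible $(n,m,\epsilon)$, its expected number of queries on each profile of the model satisfies the upper bound of Theorem 1.*

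Case (a) has just two minimal causes. The *shuffle profile* on $[m]$ has one user for each $Z\subseteq[m]$. She lists $Z$ in increasing order, followed by its complement in increasing order. The *fold profile* is the same except that the complement is listed in decreasing order.

**THEOREM 4.** *A model has large splits if and only if it contains all shuffle profiles or all fold profiles.*

## 5. LEARNING FEATURES FROM A SMALL CORE

Throughout Sections 5 and 6, the model has bounded splits, so the top sets of the hidden profile have VC dimension at most a constant $D$. We assume $m\ge1/\epsilon$ and aim for expected loss $O(\epsilon)$. Rescaling $\epsilon$ then gives loss $\epsilon$ for $m\ge C/\epsilon$. If a lookup below fails, the algorithm makes an arbitrary choice.

Let $\mu$ be the uniform distribution on items, and define
$$T_{i,b}=\{a:a\succ_i b\},\qquad X_{i,a}=\mu\{b:a\succ_i b\}.$$
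Sorting the rows of $X$ gives the profile. We will estimate $X$ in factored form.

Draw the following independent uniform samples, whose sizes are fixed in the order listed.

1. An item sample $S$ of size $O(\epsilon^{-1}\log(1/\epsilon))$.
2. An item sample $B$ of size $O(\epsilon^{-2}\log(1/\epsilon))$, with empirical distribution $\mu_B$.
3. A sample $I$ of *core users*, of sufficiently large size $\epsilon^{-O(1)}$.
4. A sample $W$ of *training items*, of sufficiently large size $\epsilon^{-O(1)}$.

Every core user sorts $S\cup B\cup W$. This costs $\epsilon^{-O(1)}$ queries.

Symmetric differences of top sets have VC dimension $O(D)$, and they include the top sets and their complements. By (F2), with probability $1-2\epsilon$, the sample $S$ is an $\epsilon$-net and $B$ is an $\epsilon$-approximation for this family. We assume that this holds, since failure adds at most $2\epsilon$ to the expected loss.

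A *feature* is a pair $g=(i,b)$ with $i\in I$ and $b\in S\cup B$. The *type* of an item $a$ is the binary vector $y(a)$ with coordinates $y_g(a)=\mathbf 1[a\in T_g]$. By (F1), there are at most $N=\epsilon^{-O(1)}$ types, and this bound does not depend on $|W|$. The types of the training items are known.

We will learn a distribution $\lambda_i$ over features for each user, and a type estimate $\hat y(a)$ for each item. With $\bar\lambda=\frac1n\sum_i\lambda_i$, their errors are
$$\eta_{\rm user}=\mathbb E_{i,a}\big|\langle\lambda_i,y(a)\rangle-X_{i,a}\big|,\qquad \eta_{\rm item}=\mathbb E_a\,\mathbb E_{g\sim\bar\lambda}\big|\hat y_g(a)-y_g(a)\big|.$$

**LEMMA 5.** *Sorting the rows of $\hat X_{i,a}=\langle\lambda_i,\hat y(a)\rangle$ gives loss at most $4(\eta_{\rm user}+\eta_{\rm item})$.*

*Proof.* Define $X'$ from the output profile as $X$ is defined from $P$. Row $i$ of $X'$ is a rearrangement of row $i$ of $X$ that is closest in $\ell_1$ to row $i$ of $\hat X$. Hence
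$$\mathbb E_{i,a}|X'-X|\le2\,\mathbb E_{i,a}|\hat X-X|\le2(\eta_{\rm user}+\eta_{\rm item}).$$
By (F4), $L\le2\,\mathbb E_{i,a}|X'-X|$. ∎

## 6. ACTIVE LEARNING STRATEGIES

### 6.1 Questions about a user

The first strategy needs only bounded splits.

**LEMMA 6.** *With $O(\epsilon^{-1}\log^2(1/\epsilon))$ queries per user, one can achieve $\mathbb E\eta_{\rm user}=O(\epsilon)$.*

*Proof.* User $i$ sorts $S$. For each $b\in S$, look up a feature $g(b)$ with $T_{g(b)}\cap S=T_{i,b}\cap S$. There are at most $(|S|+1)^D$ such traces. By (F3), for large enough $|I|$, all lookups succeed except for an expected $\epsilon$ fraction of users. For a successful user,
$$\mu(T_{g(b)}\triangle T_{i,b})\le\epsilon,\qquad |\mu_B(T_{g(b)})-\mu(T_{i,b})|\le2\epsilon.\tag{1}$$

For $\theta\in[0,1]$, let $b_\theta\in S$ minimize the known quantity $|\mu_B(T_{g(b)})-\theta|$. Let $\lambda_i$ be the law of $g(b_\theta)$ for uniform $\theta$.

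Let $T^\theta$ consist of the user's top $\lfloor\theta m\rfloor$ items. The net $S$ meets every interval of her ranking of mass greater than $\epsilon$, and $1/m\le\epsilon$. So some $b\in S$ satisfies $|\mu(T_{i,b})-\theta|\le3\epsilon$. By (1), $|\mu(T_{i,b_\theta})-\theta|\le7\epsilon$. Since $T_{i,b_\theta}$ and $T^\theta$ are nested, it follows that
$$\mu(T_{g(b_\theta)}\triangle T^\theta)\le9\epsilon.$$
Integrate over $\theta$, using $X_{i,a}=\int_0^1\mathbf 1[a\in T^\theta]\,d\theta$. ∎

To ask fewer questions, we need comparisons that divide the candidate rankings. For rankings $h,h'$ of $B$, let $d_B(h,h')$ be the probability that they disagree on two independent draws from $\mu_B$.

**LEMMA 7.** *Let $k\ge2$. Let $\gamma$ be a distribution on the users' rankings of $B$ such that $\gamma\{h:d_B(h,\sigma)>\epsilon/2\}\ge1/2$ for every linear order $\sigma$ of $B$. Then some pair of items in $B$ has both orientations with probability at least $\rho$, where*

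- *$\rho=1/(4k^3)$ if the profile has no $k$-swap;*
- *$\rho=\sqrt\epsilon/(6k^3)$ if the profile has no $k$-jump.*

*Proof.* Suppose that every pair has an orientation of probability less than $\rho$. The majority orientations contain no directed triangle, because every ranking violates one of its three edges and $3\rho\le1$. They therefore form a linear order $\sigma$, which we take as the reference.

We first make an observation. Let $E$ be a set of rankings with $\gamma(E)\ge2k^3\rho$, and assign to each $h\in E$ a pair $e(h)$ on which it dissents. Then some $k$ of these rankings, with their assigned pairs, form a $k$-swap.

To see this, draw $h_1,\dots,h_k$ independently from $\gamma$ conditioned on $E$. The set $\bigcup_{l\ne j}e(h_l)$ is independent of $h_j$ and spans fewer than $2k^2$ pairs. The ranking $h_j$ dissents on each of them with probability less than $\rho/\gamma(E)\le1/(2k^3)$. By a union bound over these pairs and over $j$, with positive probability no such dissent occurs.

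If there is no $k$-swap, the observation gives $\gamma\{h\ne\sigma\}<2k^3\rho=1/2$. This contradicts the hypothesis.

Now suppose there is no $k$-jump. Say that $h$ *disturbs* $b$ if it dissents on some pair containing $b$. For a fixed $b$, apply the observation to the rankings that disturb $b$, assigning pairs that contain $b$. It shows that $b$ is disturbed with probability less than $2k^3\rho=\sqrt\epsilon/3$.

By Markov's inequality, with probability greater than $1/2$ the disturbed items have $\mu_B$-mass less than $2\sqrt\epsilon/3$. Both members of a dissenting pair are disturbed. On this event, therefore, $d_B(h,\sigma)<4\epsilon/9$, which again contradicts the hypothesis. ∎

**LEMMA 8.** *Suppose switchboards are bounded. Then $\mathbb E\eta_{\rm user}=O(\epsilon)$ can be achieved with $O(\epsilon^{-1/2}\log(1/\epsilon))$ queries per user if jumps are bounded, and with $O(\log(1/\epsilon))$ queries per user if swaps are bounded.*

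*Proof.* Apply (F1) to the users' answer vectors on pairs from $B$. It shows that the users have only $|B|^{O(1)}$ different rankings of $B$. Let $H$ be the set of those held by core users. By (F3), for large enough $|I|$, all but an expected $\epsilon$ fraction of users have their ranking in $H$.

For user $i$, maintain the set $H'\subseteq H$ consistent with her answers, and let
$$E=\{(h,h')\in H'\times H':d_B(h,h')>\epsilon\}.$$
While $E$ is nonempty, let $\gamma$ be the law of the first entry of a uniform member of $E$. Query the item pair that is most evenly divided under $\gamma$.

For any $\sigma$, each member of $E$ has an entry farther than $\epsilon/2$ from $\sigma$. Since $E$ is symmetric, Lemma 7 applies. Either answer thus removes at least a $\rho$ fraction of $E$, and the loop ends within $1+2\rho^{-1}\ln|H|$ queries.

Choose a core user $i'$ whose ranking remains in $H'$. Let $\lambda_i$ be the law of $(i',b)$ for $b\sim\mu_B$. If the ranking of $i$ belongs to $H$, the two users are within $\epsilon$ in $d_B$. Applying the approximation property of $B$ twice,
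$$\mathbb E_a|\langle\lambda_i,y(a)\rangle-X_{i,a}|\le\epsilon+\mathbb E_{b\sim\mu_B}\,\mu(T_{i',b}\triangle T_{i,b})\le3\epsilon.\tag{2}$$
∎

### 6.2 Questions about an item

Again we begin with a strategy that needs only bounded splits.

**LEMMA 9.** *Given the $\lambda_i$, one can achieve $\mathbb E\eta_{\rm item}=O(\epsilon)$ with $O(\epsilon^{-1}\log(1/\epsilon))$ queries per item.*

*Proof.* Draw $\lceil\epsilon^{-1}\ln(N^2/\epsilon)\rceil$ features from $\bar\lambda$. With probability $1-\epsilon$, any two types that agree on these features differ on $\bar\lambda$-mass at most $\epsilon$. Query these coordinates of each item, and assign it the type of a training item that matches. By (F3), if $|W|\ge N/\epsilon$, all but an expected $\epsilon$ fraction of items have their true type represented in $W$. ∎

The next lemma is the reason that items have no intermediate rate. Fix $k\ge3$ and put
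$$K=k\cdot k!,\qquad M=2kK,\qquad c=\frac1{6K},\qquad r=K(2M+1).$$
A *test* $\tau$ is a list of at most $r$ questions about an item $a$. Each question has the form "is $a\succ_i b$?", with $i\in I$ and $b\in S\cup B\cup W$. We write $\tau(a)$ for the answer vector, and $\tau\nu$ for its law when $a\sim\nu$.

**LEMMA 10.** *Suppose the profile has no $k$-genre pattern. Let $A$ be a sub-multiset of $W$ containing at least two types. Let $\nu_y$ be uniform on its members of type $y$, and let $w$ be a positive probability vector on the types present. Then some test satisfies*
$$\sum_{y\ne y'}w_yw_{y'}\,\mathrm{TV}(\tau\nu_y,\tau\nu_{y'})\ \ge\ \frac c2\sum_{y\ne y'}w_yw_{y'}.\tag{3}$$

*Proof.* Let $\nu=\sum_yw_y\nu_y$. Let $y^*$ be a coordinatewise majority vector under $w$, and let $w^*<1$ be its weight, which is zero if $y^*$ is not present. Let $\omega$ be $w$ conditioned on $y\ne y^*$.

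By convexity, the left side of (3) is at least $(1-w^*)\,\mathbb E_{y\sim\omega}\mathrm{TV}(\tau\nu_y,\tau\nu)$. Also $\sum_{y\ne y'}w_yw_{y'}\le2(1-w^*)$. So if the lemma fails, then
$$\mathbb E_{y\sim\omega}\,\mathrm{TV}(\tau\nu_y,\tau\nu)<c\quad\text{for every test }\tau.\tag{4}$$
We use (4) to construct a $k$-genre pattern.

*Each feature has a small minority.* A feature $g$ is itself a test. For this test, every type with $y_g\ne y_g^*$ has distance at least $1/2$ in (4). Hence
$$\nu\{a:y_g(a)\ne y^*_g\}\le\omega\{y:y_g\ne y_g^*\}<2c.\tag{5}$$

*Cells.* For each core user, cut her ranking of $A$ immediately above and below each of the $\nu$-quantiles $1/M,\dots,(M-1)/M$. Each resulting interval, called a *cell*, is a single item or has $\nu$-mass at most $1/M$. At most $2M$ questions determine the cell of a member of $A$.

*Choosing the genres.* For each type $y\ne y^*$, fix a feature on which it differs from $y^*$. Draw $y^1,\dots,y^K$ independently from $\omega$, and let $g_j=(i_j,b_j)$ be the feature fixed for $y^j$.

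Let $\tau_j$ be the test that, for every $l\ne j$, asks $g_l$ and determines the cell in the ranking of $i_l$. This test is independent of $y^j$. By (4), we can therefore fix the draws so that
$$\sum_{j=1}^K\mathrm{TV}(\tau_j\nu_{y^j},\tau_j\nu)<Kc.\tag{6}$$

*Choosing the slots.* Call $x\in A$ *good* if both of the following hold:

- it agrees with $y^*$ on all of $g_1,\dots,g_K$;
- for every $j$, there is an item $x^j\in A$ of type $y^j$ with $\tau_j(x^j)=\tau_j(x)$.

By (5), the first requirement fails on mass less than $2Kc$. For a given $j$, the second fails on mass at most the $j$th term of (6). Good items thus have mass greater than $1-3Kc=1/2$.

Let $x$ be good and let $l\in[K]$. For $j\ne l$, the item $x^j$ lies in the $i_l$-cell of $x$, and it differs from $x$ on $g_j$. That cell is therefore not a single item, so it has mass at most $1/M$. The $K$ cells containing $x$ have total mass at most $K/M=1/(2k)$. We can consequently choose good items $x_1,\dots,x_k$ greedily so that no two share a cell for any $i_l$.

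There are $k!$ orders of these items and $K=k\cdot k!$ indices $l$. So $k$ of the indices induce the same order. Renumber so that these indices are $1,\dots,k$ and the common order is $x_1\succ\dots\succ x_k$.

*The pattern.* Put $a_{s,j}=x_s^j$ for $s,j\in[k]$, and consider user $i_l$. For $j\ne l$, the item $a_{s,j}$ shares its $i_l$-cell with $x_s$. So she ranks the items of these genres by slot.

These items all agree with $y^*$ on $g_l$, while every item of genre $l$ disagrees. Since $g_l$ is a threshold in her ranking, genre $l$ lies entirely above or entirely below the others.

Finally, items of different genres differ on a feature. Items of one genre $j$ in different slots lie in different $i_l$-cells for $l\ne j$. The $k^2$ items are thus distinct and form a $k$-genre pattern, a contradiction. ∎

**LEMMA 11.** *If genre patterns are bounded, one can achieve $\mathbb E\eta_{\rm item}=O(\epsilon)$ with $O(\log(1/\epsilon))$ queries per item.*

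*Proof.* We grow a decision tree on $W$. For a sub-multiset $A$ with type classes $A_y$, define
$$\Phi(A)=\sum_{y\ne y'}\sqrt{|A_y|\,|A_{y'}|}.$$
A node with only one type is a leaf. At any other node, use a test from Lemma 10 with $w_y\propto\sqrt{|A_y|}$. Such a test can be found by exhaustive search in time $\epsilon^{-O(1)}$, without new queries.

For distributions $p,p'$, Cauchy–Schwarz gives $\sum_t\sqrt{p_tp'_t}\le1-\mathrm{TV}(p,p')^2/2$. By (3) and Jensen's inequality, the children $A^t$ of the node satisfy
$$\sum_t\Phi(A^t)\le\sum_{y\ne y'}\sqrt{|A_y||A_{y'}|}\,\Big(1-\tfrac12\mathrm{TV}(\tau\nu_y,\tau\nu_{y'})^2\Big)\le(1-c^2/8)\,\Phi(A).$$

Initially $\Phi(W)\le N|W|$. After $h=\lceil8c^{-2}\ln(N/\epsilon)\rceil$ levels, the leaves have total potential at most $\epsilon|W|$. Label each leaf by its most common type. A leaf $A$ mislabels at most $\Phi(A)$ training items, so the training error is at most $\epsilon$.

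It remains to pass from $W$ to all items. Condition on $S,B,I$. Our tree can be written as a binary tree of depth $rh$, with $s=2^{rh}=\epsilon^{-O(1)}$ leaves, where $s$ does not depend on $|W|$. Consider all trees of this depth whose questions use a core user and an arbitrary threshold item, and whose leaves carry types. On any $t$ items, their error sets have at most $(|I|(t+1))^sN^s$ traces. These sets therefore have VC dimension $\epsilon^{-O(1)}$.

By (F2), a sufficiently large $|W|=\epsilon^{-O(1)}$ ensures that, with probability $1-\epsilon$, our tree mislabels at most a $2\epsilon$ fraction of all items. Evaluating it costs at most $rh$ queries per item. ∎

**Algorithm 1** CPL from a core

1. Draw $S,B,I,W$, and have the core users sort $S\cup B\cup W$.
2. Learn each $\lambda_i$ by Lemma 8 if it applies, and otherwise by Lemma 6.
3. Learn each $\hat y(a)$ by Lemma 11 if it applies, and otherwise by Lemma 9.
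4. For each user $i$, sort the items by $\langle\lambda_i,\hat y(a)\rangle$.

## 7. THEORETICAL ANALYSIS

### 7.1 Upper bounds

**Theorem 1.** In cases (b)–(e), Lemma 5 shows that Algorithm 1 has expected loss $O(\epsilon)$. Admissibility absorbs the $\epsilon^{-O(1)}$ cost of the core. With $\ell=\log(1/\epsilon)$, the remaining costs are:

| Case | Per user | Per item |
|---|---|---|
| (b) | $O(\ell^2/\epsilon)$ | $O(\ell/\epsilon)$ |
| (c) | $O(\ell^2/\epsilon)$ | $O(\ell)$ |
| (d) | $O(\ell/\sqrt\epsilon)$ | $O(\ell)$ |
| (e) | $O(\ell)$ | $O(\ell)$ |

In case (a), each user sorts $s=\lceil2/\epsilon\rceil$ random items and locates every other item among them by binary search. By symmetry, two random items fall in the same gap with probability at most $2/(s+2)$. This gives expected loss at most $\epsilon$ with $O(nm\ell)$ queries. All these procedures run in polynomial time for a fixed model. ∎

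**Theorem 2.** Apply Lemmas 5 and 6 with $\hat y=y$. They show that every profile in the model is within $O(\epsilon)$ of a profile specified by:

- a table of the types and the numbers $\mu_B(T_g)$, using $\epsilon^{-O(1)}$ bits;
- one index into the table of types for each item, using $O(\ell)$ bits;
- a list of $|S|$ features for each user, using $O(\ell^2/\epsilon)$ bits.

Here features are named by their positions in the samples.

If switchboards are bounded, a user can instead be specified by a core user with the same ranking of $B$. This takes $O(\ell)$ bits. The first paragraph of the proof of Lemma 8, together with (2), bounds the error without any assumption on swaps or jumps.

Let $\mathcal F$ be the set of all profiles with such descriptions. Draw $O(\epsilon^{-1}\log(|\mathcal F|/\epsilon))$ uniform queries, and output the member of $\mathcal F$ with the fewest disagreements. By multiplicative Chernoff bounds and a union bound, its loss is $O(\epsilon)$ with probability $1-\epsilon$. Substituting the two description lengths gives the two upper bounds. ∎

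### 7.2 Lower bounds for adaptive queries

We assume that $\epsilon$ is small and $n,m\ge C/\epsilon$. Each bound uses a random profile obtained from a fixed pattern by deleting and copying, so the profile always lies in the model.

**Splits, and the bound $\Omega(m)$.** Suppose a user's ranking has a uniformly random subset $Z\subseteq[m]$ as a top set. Predict $Z$ by the top $\lfloor m/2\rfloor$ items of the output ranking. If this misses $t$ of her true top $\lfloor m/2\rfloor$ items, the output reverses at least $t^2$ pairs. Under expected loss $\epsilon$, the expected number of membership errors, averaged over users, is therefore at most
$$m\sqrt{2\epsilon}+\sqrt m\le m/4.$$

An $m$-split allows independent sets $Z$ for all users, and (F5) gives $Q_{\rm act}\ge nm/6$. Every model contains all unanimous profiles, so a single common $Z$ gives $Q_{\rm act}\ge m/6$.

The remaining bounds use the following device. Suppose each hidden bit is encoded by the common answer on a set of triples. Predict the bit by evaluating the output on a random triple of its set. Suppose also that these sets, together with their reversals $(i,b,a)$, are disjoint and each has measure at least $\beta$. Then
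$$\mathbb E[\text{number of wrong bits}]\le\epsilon/\beta.\tag{7}$$

**The bound $\Omega(n)$.** Take two users who disagree on two items, and clone the items into two nearly equal groups. Give each of $n$ users one of the two rankings at random. Here $\beta\ge1/(3n)$, so (7) and (F5) give $Q_{\rm act}\ge n/6$.

**Switchboards.** Let $k=\lfloor1/(32\epsilon)\rfloor$. Restrict to the at most $2k$ items of a $k$-switchboard and clone them as equally as possible, so that each has at least $m/(4k)$ copies. Fix one ranking for each answer vector, and give the users independent uniform vectors.

There are $nk$ hidden bits, and $\beta\ge1/(8k^2n)$. By (7), at most $nk/4$ are predicted wrongly in expectation. So the answers carry at least $nk/6$ bits, and $Q_{\rm act}=\Omega(n/\epsilon)$.

For the other three patterns we reduce from a search problem.

**LEMMA 12.** *Let $Z_1,\dots,Z_t$ be independent and uniform on $[k]$, where $k\ge4$. An algorithm making at most $tk/16$ probes "is $Z_s=j$?" mispredicts at least $t/4$ of the bits $\mathbf 1[Z_s=j]$ in expectation.*

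*Proof.* Fix the algorithm's randomness and all variables except $Z_s$. Until a probe of $s$ succeeds, the probes of $s$ follow a fixed sequence. So the first $\lfloor k/4\rfloor$ of them contain a success with probability at most $1/4$.

At most $t/4$ variables receive more than $k/4$ probes. In expectation, then, at least $t/2$ variables receive at most $k/4$ probes, all unsuccessful. Given the transcript, each such variable is uniform on at least three values. It causes an error with probability at least $1/2$. ∎

**Swaps.** Take a $k$-swap with $k=\lfloor1/(6\sqrt\epsilon)\rfloor$. Restrict to $\bigcup_je_j$, and give each item at least $m/(4k)$ copies. Let user $s\in[n]$ copy user $i_{Z_s}$. She dissents on $e_j$ exactly when $Z_s=j$.

Any two of the original items lie in some $e_j\cup e_l$, and only $i_j$ and $i_l$ can dissent on them. So two probes simulate any comparison. Since $\beta\ge1/(8k^2n)$, (7) gives fewer than $n/4$ expected errors. Lemma 12 yields $Q_{\rm act}>nk/32=\Omega(n/\sqrt\epsilon)$.

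**Jumps.** Repeat this argument with a $k$-jump and $k=\lfloor1/(17\epsilon)\rfloor$. Give the common item at least $m/2$ copies and each other item at least $m/(4k)$. Now $\beta\ge1/(4kn)$, and we obtain $Q_{\rm act}=\Omega(n/\epsilon)$.

**Genre patterns.** Let $k=\lfloor1/(25\epsilon)\rfloor$ and $t=\lfloor m/2\rfloor$. From a sufficiently large pattern, choose $k$ users and a pivot as in Section 4.2. Number their genres $1,\dots,k$, and choose $t$ slots other than that of the pivot.

From the $s$th chosen slot, keep only the item of genre $Z_s$, and name it $s$. Give the pivot $m-t$ copies, and give each chosen user at least $n/(2k)$ copies.

A comparison by a copy of $i_j$ is determined by whether the compared items have genre $j$, so two probes simulate it. Her comparison of item $s$ with the pivot encodes $\mathbf 1[Z_s=j]$. Here $\beta\ge1/(2km)$, so (7) gives at most $2m/25<t/4$ expected errors. Lemma 12 yields $Q_{\rm act}>tk/32=\Omega(m/\epsilon)$.

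Large genre patterns also give large jumps, and hence the bound $\Omega(n/\epsilon)$. This completes the proof of Theorem 1. ∎

### 7.3 Lower bounds for uniform queries

Let $q$ be the number of queries.

**The bound $\Omega(n/\epsilon)$.** In the two-item construction of Section 7.2, give one item only $\lceil8\epsilon m\rceil\le9\epsilon m$ copies. A query reveals a given user's bit with probability at most $18\epsilon/n$. If $q\le n/(36\epsilon)$, the bit stays hidden with probability at least $1/2$. The expected loss is then at least $4\epsilon(1-9\epsilon)>\epsilon$.

**The bound $\Omega(m/\epsilon)$.** Use a unanimous profile made of known consecutive blocks of size $g=\lceil9\epsilon m\rceil+1$, with possibly one smaller block. Order each block uniformly at random.

If $q\le m^2/(8g)$, a given item is compared with another member of its block with probability at most $1/4$. For two items in one block, with probability at least $1/2$ neither is so compared. Exchanging them then changes no answer, so their order is guessed wrongly with probability $1/2$. At least half the items lie in full blocks, so the expected loss is at least $(g-1)/(8m)>\epsilon$.

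**Switchboards.** Use the random profile of Section 7.2. There $k=\lfloor1/(32\epsilon)\rfloor$, and the answers must carry $nk/6$ bits. Let $J\le2k$ be the number of items before cloning, and let $D$ bound the size of splits.

For $\delta\in(0,1)$, cut each user's ranking of the $J$ items into consecutive groups of size $\lceil\delta J\rceil$, the last possibly smaller. There are at most $1/\delta$ cuts, and each defines a top set. By (F1), the ordered groups of all users can be described in $nD\log_2(2k+1)/\delta$ bits.

The groups determine the answer to a query unless it compares clones of two different items in one group. Each item has at most $2m/J$ copies, so this happens with probability at most $2\delta$. Bounding the entropy of the answers given the queries, we obtain
$$\frac{nk}6\le\frac{nD\log_2(2k+1)}{\delta}+2\delta q.$$
Taking $\delta=12D\log_2(2k+1)/k$ gives $q=\Omega\big(n/(\epsilon^2\log(1/\epsilon))\big)$. This completes the proof of Theorem 2. ∎

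### 7.4 Learning without knowing the model

*Proof of Theorem 3.* We combine Levin's universal search with validation. Our adaptive procedures depend on the model only through a choice among finitely many strategies and an integer bound on pattern sizes. Enumerate them, together with exact sorting, as $A_1,A_2,\dots$. Tune each to expected loss $\epsilon/100$ under its own assumptions. A procedure gives up if a required test does not exist.

In phase $j$, run each $A_l$ with $l\le j$ afresh, aborting it after $2^j/l^2$ queries. Check each output on $O(\epsilon^{-1}(j+\log(1/\epsilon)))$ new uniform queries. Return the first output whose empirical loss is at most $\epsilon/4$.

By Chernoff bounds, an output of loss above $\epsilon/2$ passes with probability at most $\epsilon4^{-j}$. An output of loss at most $\epsilon/10$ passes with probability at least $0.9$. Since $\sum_jj4^{-j}<1/2$, the expected loss is at most $\epsilon$. Exact sorting guarantees termination.

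Suppose $A_l$ suits the model and has budget $q$. By Markov's inequality, every phase with $j\ge l$ and $2^j\ge l^2q$ stops with probability at least $0.81$. Phase $j$ costs $O(2^j+\epsilon^{-3})$ queries. Summing the resulting geometric series gives expected cost $O(q)+\epsilon^{-O(1)}$, and admissibility absorbs the second term. ∎

### 7.5 When collaboration fails

*Proof of Theorem 4.* Shuffle and fold profiles are splits, which proves one direction.

Conversely, fix $m$ and take a very large split with numbered items. Color each $m$-subset by the set of rankings that the users induce on it, transported to $[m]$ by the increasing bijection. By Ramsey's theorem, there are $2m^4$ items all of whose $m$-subsets have the same color. Renumber them $1,\dots,2m^4$ in increasing order.

Some user ranks all the even items above all the odd items. Two applications of the Erdős–Szekeres theorem give $m$ indices $s$ such that her ranking is monotone on the items $2s$ and monotone on the items $2s-1$.

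Given $Z\subseteq[m]$, take the even item at the $j$th of these indices if $j\in Z$, and the odd item otherwise. This shows that the common color contains a ranking that lists $Z$ and then its complement, each monotonically, in directions that do not depend on $Z$. Reversing the numbering if necessary, the first direction is increasing.

The model therefore contains the shuffle or the fold profile on $[m]$. One alternative occurs for infinitely many $m$, and hence, by deletion, for all $m$. ∎

## 8. CASE STUDIES

Theorems 1 and 2 allow six combinations of rates for models with bounded splits. All six occur, and the class of all profiles gives case (a).

| Model | $Q_{\rm act}$ | $Q_{\rm unif}$ |
|---|---|---|
| Single-crossing; rank $d\le2$ | $n+m$ | $(n+m)/\epsilon$ |
| Specialists | $n/\sqrt\epsilon+m$ | $(n+m)/\epsilon$ |
| Favorite block | $n/\epsilon+m$ | $(n+m)/\epsilon$ |
| Single-peaked with clones | $n/\epsilon+m$ | $n/\epsilon^2+m/\epsilon$ |
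| Fixed rank $d\ge3$ | $(n+m)/\epsilon$ | $(n+m)/\epsilon$ |
| Union of the previous two | $(n+m)/\epsilon$ | $n/\epsilon^2+m/\epsilon$ |

### 8.1 Single-crossing and low-rank profiles

A profile is *single-crossing* if the users can be lined up so that each pair of items changes orientation at most once. There is no 3-swap, because the middle one of three users cannot be alone on a pair. Any $k$ pairs have at most $k+1$ answer vectors, so switchboards are bounded. By Section 4.2, all five patterns are bounded.

The *rank-$d$ model*, for $d\ge1$, ranks items by $\langle u_i,v_a\rangle$ with $u_i,v_a\in\mathbb R^d$, breaking ties by an order common to all users. Since $k$ linear forms on $\mathbb R^d$ have $O(k^d)$ sign patterns, switchboards are bounded.

For $d\le2$, the user vectors fall into three single-crossing groups: two half-open half-planes and the origin. So swaps are bounded too.

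For $d\ge3$, give user $i\in[k]$ the score
$$(2k^2)^s\big(1-2(i-j)^2\big)$$
for item $a_{s,j}$. This matrix has rank at most three, because each column is quadratic in $i$. Genre $i$ has positive scores. The other genres have negative scores, ordered by slot. This is a $k$-genre pattern, so from rank three onward adaptivity saves at most logarithmic factors in the worst case.

### 8.2 Specialists

Divide a reference order into consecutive blocks, and give each block one alternative internal order. Each user follows the reference, except that she may use the alternative in one block.

Blocks of size two give large swaps. In a jump, all pairs must lie in the block of the common item, and the users must differ pairwise on that block. So there is no 3-jump. Any $k$ pairs have at most $k+1$ answer vectors. The model is therefore in case (d).

### 8.3 Favorite blocks and single-peaked profiles

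In the *favorite block* model, a reference order is divided into consecutive blocks, and each user moves at most one block to the top. Singleton blocks give large jumps. Any $k$ pairs have at most $2k+1$ answer vectors, so switchboards are bounded.

A profile is *single-peaked* if all its top sets are intervals of a common axis. We close this class under cloning. On the axis $a_k,\dots,a_1,b_1,\dots,b_k$, a user may list the pairs $\{a_1,b_1\},\{a_2,b_2\},\dots$ in turn and order each pair freely. So switchboards are large.

In both models, every top set is a union of at most two intervals of a common axis, so splits have size at most four.

To bound genre patterns, restrict the axis to the items of a $k$-genre pattern. Each genre is a top set or the complement of one, so it forms at most three runs. For each $s\in[k-1]$, user $i_1$ has a top set that contains, outside genre 1, exactly the slots up to $s$. This set cuts through at most four runs. On the other hand, for each genre $l\ne1$, at most two values of $s$ can leave all its runs uncut. Hence $(k-1)(k-3)\le4(k-1)$, and $k\le7$. Both models are in case (c).

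Finally, the union of two models is a model, and a pattern is large in the union exactly when it is large in one of them. This gives the last row of the table.

## 9. CONCLUSION

For every nontrivial model closed under deletion and copying, we determined the worst-case adaptive rate of noiseless collaborative permutation learning in the admissible range, up to logarithmic factors. We also determined the rate of uniform sampling whenever collaboration removes the product $nm$. The answers depend only on which of five patterns are bounded, and the adaptive learner does not need to know the model.

Three questions remain. First, what is the true cost of the core? This governs populations that are too small to be admissible. Second, can the constants in Lemma 10 be made polynomial in the pattern size? Third, which rates are possible when a small fraction of the answers is adversarially corrupted?
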